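# Systematic Capacity of Complexity-Constrained Noise-Free CDMA

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a noise-free CDMA downlink with random binary spreading, in which a word may be sent only if hard decisions on the matched filter outputs reproduce it. The capacity of this channel has been interpreted as the fraction of users that can be sent their own bits while the others carry redundancy. For data users chosen independently of the spreading, we prove that in the large-system limit this fraction is positive, but strictly below capacity, at every load. As the load $\beta$ tends to zero, the redundancy needed for a random message is asymptotic to $\sqrt{\pi\beta p}$, where $p$ is the uncoded bit error rate. The capacity formula suggests only $p/\ln2$. In the same limit we find, to leading order, the trade-off between redundancy and overwritten data bits, both for random messages and, at redundancy below one half, for worst-case messages. Randomized polynomial-time encoders attain both trade-offs.

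## I. Introduction

In a code-division multiple-access (CDMA) downlink the base station knows the symbols of all users, while each mobile can afford little processing. It is therefore attractive to handle interference at the transmitter. Shental, Kanter and Weiss [1] proposed sending only those binary words that survive hard decisions at the matched filter outputs. These words are the fixed points of a Hopfield network with self-couplings, and their growth rate $C_\infty$ was computed in [1] along the lines of Gardner [2]. The computation has been extended to noisy channels [3] and to unequal powers [4].

A count of codewords does not say how information reaches a receiver that sees only one coordinate. In [1] and [4], $C_\infty$ is read as the fraction of users that can be sent their own bits, and [1] asks how the redundant symbols of the other users might be computed efficiently. This reading would be automatic for a linear code, which always has an information set. The present code is nonlinear, and to our knowledge the redundancy it needs for a random message has not been determined. Data-dependent user selection has been analyzed by the replica method for the precoded MIMO downlink [5], but there the transmitted signal is continuous and the cost is energy.

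In this contribution we show that the above reading fails at every load when the data users are fixed in advance. At light load we find the correct redundancy, together with encoders that attain it. The main tool is a description of the interference patterns that a group of users can synthesize, in the spirit of Kashin representations [6]. We combine it with partial coloring [7], [8], Hopfield's energy argument [9] and the Morse inequalities [10].

## II. Channel Model

There are $K$ users and $N$ chips, and $K\to\infty$ at fixed load $\beta=K/N$. The $N\times K$ spreading matrix $S$ has columns $s_k$ and independent equiprobable entries $\pm N^{-1/2}$. The matched filter outputs are
$$y=x+Wx,\qquad W\triangleq S^TS-I,$$
where $W$ holds the cross-correlations and has zero diagonal. We let $x_k=0$ mark a symbol that has not yet been chosen. For $x\in\{0,\pm1\}^K$, the *stress* on user $k$ is
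$$h_k(x)\triangleq\begin{cases}-x_k(Wx)_k,&x_k\ne0,\\ |(Wx)_k|,&x_k=0.\end{cases}$$
The codebook $\mathcal C$ consists of the words $x\in\{\pm1\}^K$ with $h_k(x)<1$ for all $k$. The capacity $C_\infty(\beta)$ is the large-system value of $K^{-1}\log_2|\mathcal C|$.

Let $H$ be a set of $\theta K$ redundant users and let $T$ be its complement. A message is a vector $\sigma\in\{\pm1\}^T$. The number of its bits that must be overwritten is
$$d_H(\sigma)\triangleq\min_{x\in\mathcal C}|\{k\in T:x_k\ne\sigma_k\}|.$$
A *random message* is uniform and independent of $S$. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$. We study three quantities.

- The *systematic capacity* $\gamma(\beta)$ is the supremum of the $\gamma$ for which, with $T=\{1,\dots,\gamma K\}$, a random message has $d_H(\sigma)=0$ w.h.p.
- The *redundancy* $\theta^*(\beta,D)$ is the infimum of the $\theta$ for which some choice of $H$, possibly depending on $S$, gives $d_H(\sigma)\le DK$ w.h.p. for a random message.
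- The *worst-case distortion* $D^*(\beta,\theta)$ is the infimum of the $D$ for which $\min_H\max_\sigma d_H(\sigma)\le DK$ w.h.p.

Vectors indexed by a subset of users are extended by zeros. The vector $u_J$ is $u$ with the entries outside $J$ set to zero, while $S_J$ and $W_{IJ}$ are submatrices. We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_2,B_\infty$ for the unit balls of $\ell_2^K,\ell_\infty^K$. Absolute values and positive parts act entrywise. The variable $G$ is standard normal, and $Q(t)=\mathbb P(G>t)$. Positive constants $c,C$ are absolute, and $c_\beta,C_\beta$ depend only on $\beta$. Integer parts are suppressed.

## III. Systematic Capacity

### A. Preliminaries

We use four known results.

**(F1)** [11] If $f$ is convex and $L$-Lipschitz, and $X$ has independent entries in $[-1,1]$, then $\mathbb P(f(X)\ge\mathbb Ef(X)+t)\le2e^{-ct^2/L^2}$.

**(F2)** [12] If $X$ is a uniform sign vector and $\phi$ is 1-Lipschitz, then $|\mathbb E\phi(\langle z,X\rangle)-\mathbb E\phi(\|z\|G)|\le C\|z\|_\infty$.

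**(F3)** [13, Thm. 4.6.1] For a fixed set $J$, with probability at least $1-2e^{-t^2}$ we have $\|W_{JJ}\|\le C(\epsilon+\epsilon^2)$, where $\epsilon=(\sqrt{|J|}+t)/\sqrt N$.

**(F4)** [8] Let $a_1,\dots,a_K\in\mathbb R^m$, $x\in[-1,1]^m$ and $Ke^{-\lambda^2/16}\le m/16$. Then some $x'\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|\langle a_k,x'-x\rangle|\le\lambda\|a_k\|$ for all $k$. It can be found to inverse-polynomial accuracy in randomized polynomial time.

Put $\eta(v)\triangleq C_0(\sqrt\beta+\beta)v^{2/5}$, where $C_0$ is a large absolute constant.

**Lemma 1.** *W.h.p., the following hold for all $v\in(0,1]$, all sets $I,J$ of size at most $vK$, and all $x\in[-1,1]^J$.*

*(a) $\|W_{IJ}\|\le\eta(v)$. In particular, $\|W\|\le\eta(1)$ and $\max|W_{ki}|\to0$.*

*(b) $Wx\in\eta(v)\big(\sqrt{vK}\,B_2+B_\infty\big)$.*

*(c) Some $x'\in\{\pm1\}^J$ has $\|W(x-x')\|_\infty\le\eta(v)$.*

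*(d) $\sum_iW_{ki}^2=\beta+o(1)$, uniformly in $k$.*

*Proof.* Apply (F3) to every set of every size $m$, with $t^2=2m\ln(eK/m)$, and take a union bound. Using the result for $I\cup J$ gives
$$\|W_{IJ}\|\le C(\sqrt\beta+\beta)\sqrt{v\ln(e/v)},\tag{1}$$
which implies (a). By (a), the $vK$ largest entries of $Wx$ in magnitude have norm at most $\eta(v)\sqrt{vK}$. Each remaining entry is therefore at most $\eta(v)$ in magnitude, which gives (b).

For (c), suppose that $wK$ entries are still fractional. Apply (F4) to the rows of $W$ restricted to these entries, with $\lambda=4\sqrt{\ln(16/w)}$. By (1) the error is at most $C(\sqrt\beta+\beta)w^{2/5}$. Each round at least halves $w$, so the errors sum geometrically.

Given $s_k$, the variables $NW_{ki}^2$, $i\ne k$, are independent and subexponential with mean one. Bernstein's inequality gives (d). ∎

From now on we work on the event of Lemma 1.

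**Lemma 2.** *Fix $S$ and a set $A$ for which the numbers $\beta_k=\sum_{i\in A}W_{ki}^2$ are bounded away from zero. Let $\sigma$ be uniform on $\{\pm1\}^A$. Put $G_k=\sqrt{\beta_k}\,G$ for $k\in A$, and $G_k=\sqrt{\beta_k}\,|G|$ otherwise. For any fixed function $g$ with finitely many polynomial pieces, $\mathbb Eg(h_k(\sigma))=\mathbb Eg(G_k)+o(1)$. The sum of $g(h_k(\sigma))$ over any fixed set of users is within $o(K)$ of its mean w.h.p. These estimates are uniform in $S$, $A$ and $k$.*

*Proof.* Each $(W\sigma)_k$ is a sum of independent signs with vanishing coefficients and bounded variance. The central limit theorem and subgaussian tails give the means.

The covariance matrix of $W\sigma$ has squared Frobenius norm at most $K\|W\|^4$. Hence all but $O(K^{3/2})$ of its entries are smaller than $K^{-1/4}$ in magnitude. For each pair $k,l$ with such a small entry, condition on $\sigma_k,\sigma_l$. The bivariate central limit theorem then shows that $h_k$ and $h_l$ are asymptotically independent. The sum has variance $o(K^2)$, and Chebyshev's inequality applies. ∎

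The next lemma shows that a nearly admissible word is repaired by few changes.

**Lemma 3.** *Let $x^0\in\{0,\pm1\}^K$, $\ell>0$ and $\kappa\ge\eta(v)$. Put $e=(h(x^0)-\ell+2\kappa)_+$, and suppose that $n\triangleq2\|e\|^2/\kappa^2\le vK-1$. Starting from $x^0$, repeatedly pick a user with stress at least $\ell$ and reset its symbol to $\operatorname{sign}(Wx)_k$. This stops after $O(K)$ steps. The final vector has all stresses below $\ell$ and differs from $x^0$ in at most $n$ places.*

*Proof.* A step raises $\frac12x^TWx$ by at least $\ell$ times the absolute change in $x_k$. Since $|x^TWx|\le\eta(1)K$, the number of steps is $O(K)$.

Let the current vector be $x^0+d$, and note that $\|d\|^2\le2\|d\|_1$. As long as $d$ has at most $vK$ nonzero entries,
$$\ell\|d\|_1\le\langle d,Wx^0\rangle+\tfrac12d^TWd\le\langle|d|,h(x^0)\rangle+\kappa\|d\|_1 .$$
Thus $\kappa\|d\|_1\le\langle|d|,e\rangle\le\sqrt{2\|d\|_1}\,\|e\|$, and so $\|d\|_1\le n$. The support of $d$ grows by at most one per step, so this bound persists by induction. ∎

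### B. Synthesizing Interference

A set $A$ of users, if allowed real symbols in $[-1,1]$, can produce the interference patterns
$$Z_A\triangleq\{Wx:x\in[-1,1]^A\}.$$
The support function of this convex set is $u\mapsto\|(Wu)_A\|_1$. We compare $Z_A$ with the Euclidean ball of radius
$$r_A\triangleq\sqrt{2/\pi}\,|A|/\sqrt N .$$
A vector is called $v$-sparse if it has at most $vK$ nonzero entries.

**Lemma 4.** *Fix a set $A$ of $\vartheta K$ users, and $v>0$ such that*
$$\omega\triangleq C_1(1+\beta)v^{2/5}\vartheta^{-1/2}\le\tfrac12,$$
*where $C_1$ is a large absolute constant. Let $\phi(t)=\min(|t|,a)$, with $a\in(0,\infty]$ fixed. W.h.p., every $v$-sparse unit vector $u$ satisfies*
$$\Big|\frac1{|A|}\sum_{i\in A}\phi\big(\sqrt N(Wu)_i\big)-\mathbb E\phi(G)\Big|\le\frac\omega2 .\tag{2}$$

*Proof.* Put $\omega_0=\omega/C_1$. Each of $v/\vartheta$, $\eta(v)$ and $\sqrt{\beta v}$ is at most $C\omega_0$.

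Fix $u$ with support $J$, and condition on any $S_J$ with $\|W_{JJ}\|\le\eta(v)$. The vector $z=Su$ has $|\|z\|-1|\le\eta(v)$ and $\|z\|_\infty\le\|u\|_1/\sqrt N\le\sqrt{\beta v}$. For $i\notin J$ we have $(Wu)_i=\langle s_i,z\rangle$. The corresponding terms of (2) are therefore independent and subgaussian, with means $\mathbb E\phi(G)+O(\omega_0)$ by (F2). By Hoeffding's inequality, their sum deviates from its mean by more than $t\omega_0|A|$ with probability at most $2\exp(-ct^2v^{4/5}K)$. The terms with $i\in J$ total at most $\sqrt N\sqrt{vK}\,\eta(v)\le C\omega_0|A|$.

Take a $v$-net of the unit sphere on each support. There are at most $(3e/v^2)^{vK}\le\exp(Cv^{4/5}K)$ net points in all. Choose $t$ to be a large absolute constant. Then, outside an exponentially unlikely event, the left side of (2) is $O(\omega_0)$ on the nets, both for the given $a$ and for $a=\infty$.

For $a=\infty$ the average in (2) is a seminorm in $u$. Its maximum $M$ on any of these spheres satisfies $M\le1+vM$, so $M\le2$. Passing from a net point to a general $u$ thus changes the average by at most $2v$, for every $a$. Taking $C_1$ large gives (2). ∎

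Sparsity is removed by the block decomposition of [14]. Suppose that
$$\nu_-\|u\|\le\|(Wu)_A\|_1\le\nu_+\|u\|\tag{3}$$
for all $v$-sparse $u$. Split an arbitrary $u$ into blocks $u^1,u^2,\dots$ of $vK$ entries each, in decreasing order of magnitude. Then $\sum_{j\ge2}\|u^j\|\le\|u\|_1/\sqrt{vK}$. With $\tau=(\nu_-+\nu_+)/\sqrt{vK}$, the triangle inequality gives
$$\nu_-\|u\|-\tau\|u\|_1\le\|(Wu)_A\|_1\le\nu_+\|u\|+\tau\|u\|_1 .$$
These are inequalities between support functions, so
$$\nu_-B_2\subset Z_A+\tau B_\infty,\qquad Z_A\subset\nu_+B_2+\tau B_\infty .\tag{4}$$
For a fixed set $A$, Lemma 4 shows that (3) and (4) hold w.h.p. with
$$\nu_\pm=(1\pm\omega)r_A,\qquad\tau\le2\vartheta\sqrt{\beta/v}.\tag{5}$$

In the converse bounds, $H$ may depend on $S$. It can then be unusually effective for particular users, but we show that it cannot be so for a random set of users. For $V\subset T$, define
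$$M(H,V)\triangleq\max_{x\in[-1,1]^H}\|(Wx)_V\|=\max_{\|u\|\le1,\ u=u_V}\|(Wu)_H\|_1 .$$

**Lemma 5.** *Let $\beta\le1$, and let $v,\omega$ be as in Lemma 4 with $\vartheta=\theta$. To each set $H$ of $\theta K$ users attach a random set $V\subset T$ of size at most $vK$, whose law depends only on $H$ and $S_T$. W.h.p., every $H$ with $\max_k\mathbb P_V(k\in V)\le v$ satisfies*
$$\mathbb E_VM(H,V)\le(1+3\omega)r_H .$$

*Proof.* Fix $H$. Condition on any $S_T$ for which the stated condition holds and $W_{TT}$ obeys Lemma 1(a). The function $f(S_H)=\mathbb E_VM(H,V)$ is convex.

For vectors supported in $T$, the proof of Lemma 4 applies under this conditioning, with exponentially small failure probability. Since always $f\le C|H|$, we get $\mathbb Ef\le(1+2\omega)r_H$.

A change $\Delta$ in $S_H$ changes $f$ by at most
$$\sqrt{|H|}\;\mathbb E_V\|\Delta^TS_V\|_F\le\sqrt{v|H|}\,\|\Delta^TS_T\|_F\le C\sqrt{v|H|}\,\|\Delta\|_F .$$
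The entries of $S_H$ have size $N^{-1/2}$, so (F1) yields
$$\mathbb P\big(f>(1+3\omega)r_H\big)\le2e^{-c\omega^2|H|/v}\le2e^{-cC_1^2K}.$$
For large $C_1$, this survives a union bound over the at most $2^K$ sets $H$. ∎

### C. Arbitrary Load

We first show that $\gamma(\beta)>0$. At heavy load the interference dictates the symbols of most users, so we must find many users whose symbols remain free. A topological argument supplies them.

**Lemma 6.** *Let $W'$ be a symmetric $n\times n$ matrix, and let $m+2\le n$. Suppose that every principal submatrix of order $m+2$ has norm below $1/2$. Then there are $x\in[-1,1]^n$ and a set $F$ with $m\le|F|\le m+1$ such that*

- *$|(W'x)_k|\le\frac12$ for $k\in F$;*
- *$x_k=\pm1$ and $x_k(W'x)_k\ge-\frac12$ for $k\notin F$.*

*Proof.* The matrix $R=W'+\frac12I$ is positive definite on any $m+2$ coordinates. For even $q$, consider $\frac12x^TRx$ on the hypersurface $\sum_kx_k^q=1$. This function is even, so it descends to the quotient $\mathbb{RP}^{n-1}$.

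All mod 2 Betti numbers of $\mathbb{RP}^{n-1}$ equal one. By the Morse inequalities [10], every Morse function on it has a critical point of each index. Approximate our function in $C^2$ by Morse functions and pass to a limit. This gives a critical point whose Hessian has at most $m$ positive eigenvalues and at least $m$ nonnegative ones.

At this point $(Rx)_k=\mu x_k^{q-1}$, where $\mu=x^TRx$. The Hessian is the restriction to the tangent hyperplane of
$$R-\operatorname{diag}(d),\qquad d_k=\mu(q-1)x_k^{q-2}.\tag{6}$$
So (6) has at most $m+1$ positive eigenvalues and at least $m$ nonnegative ones. The first property forces $\mu>0$, since otherwise (6) dominates $R$. Hence $x_k(Rx)_k\ge0$ for all $k$.

Let $q\to\infty$ along a subsequence on which $x$ converges and each $d_k$ converges in $[0,\infty]$. In the limit, put $F_0=\{k:|x_k|<1\}$ and $F_1=\{k:d_k<\infty\}$. Since $\mu$ is bounded, $d_k\to0$ on $F_0$. Therefore $F_0\subset F_1$, and the bound on positive eigenvalues gives $|F_0|\le m+1$. For large $q$, (6) is negative definite on the coordinates outside $F_1$, so $|F_1|\ge m$.

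On $F_1$ we have $(Rx)_k=d_kx_k/(q-1)\to0$, so $(W'x)_k=-x_k/2$ in the limit. Any set $F$ between $F_0$ and $F_1$ of size $m$ or $m+1$ has the required properties. ∎

*Positivity.* Fix $v\le1/4$ with $\eta(v)\le1/64$. Let $T=\{1,\dots,\gamma K\}$, where $\gamma\le1/2$ will be chosen last.

We begin within the subsystem of redundant users. Apply Lemma 6 to $W_{HH}$ with $m=vK-2$, and put $x^0=x-x_F$. On $H$ we have $h(x^0)\le\frac12+|Wx_F|$. Apply Lemma 3 to this subsystem with $\ell=3/4$ and $\kappa=1/16$. Lemma 1(b) gives $\|e\|\le\sqrt{vK}/64$, so $n\le vK/8$.

We obtain a vector $x^1\in\{0,\pm1\}^H$ whose stresses on $H$ are all below $3/4$. Its zero set $L\subset F$ has between $vK/2$ and $vK$ elements.

The vector $x^1$ depends only on $S_H$. Given $S_H$, the variables $(Wx^1)_k$, $k\in T$, are independent and subgaussian, with variance $\|Sx^1\|^2/N\le C_\beta$. Hence w.h.p., for every message $\sigma$,
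$$b\triangleq-(Wx^1)_T-W\sigma\quad\text{satisfies}\quad\|b\|\le C_\beta\sqrt{\gamma K}.\tag{7}$$

We now let the users in $L$ synthesize $b$. Apply Lemma 4 to the set of all users, with $a=v/2$ and a sparsity $v'$ so small that $\omega\le a^2/2$. We have $\mathbb E\phi(G)\ge a-a^2/2$, and the users outside $L$ contribute at most $(1-a)aK$ to the sum in (2). Thus every $v'$-sparse unit vector satisfies
$$\sqrt N\,\|(Wu)_L\|_1\ge a^2K/4 .$$
So (3) holds for $L$, at sparsity $v'$, with $\nu_-=a^2\sqrt{\beta K}/4$ and $\nu_+=\eta(1)\sqrt K$. The set $Z_L$ is convex and contains zero, so the first inclusion in (4) can be scaled down to
$$c_\beta\sqrt K\,B_2\subset Z_L+\tfrac18B_\infty .$$

None of these constants depends on $\gamma$. For small $\gamma$, this inclusion, (7) and Lemma 1(c) give $x'\in\{\pm1\}^L$ with $\|Wx'-b\|_\infty<1/4$. The word $x^1+\sigma+x'$ has interference within $1/4$ of $(Wx^1)_H$ in every coordinate. It is therefore a codeword, and it extends $\sigma$.

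*Gap to capacity.* We next show that almost no codeword resembles a random message on the data users. Put $\gamma_0=\gamma(\beta)/2$. Choose $t$ so large that
$$4\,\mathbb E\big(\gamma_0+\sqrt{\gamma_0(1-\gamma_0)\beta}\,G-t\big)_+^2\le\gamma_0\,\mathbb E\big(\sqrt{\gamma_0\beta}\,G-t\big)_+^2\triangleq\mu_0 .\tag{8}$$
This is possible because the Gaussian on the left has the smaller variance. Call a word $x$ *$A$-typical* if
$$\sum_{k\in A}\big(h_k(x_A)-t\big)_+^2\ge\mu_0K/2 .$$
Let $A_0=\{1,\dots,\gamma_0K\}$. By Lemma 2, with Lemma 1(d) applied to the subsystem $A_0$, a uniform word is $A_0$-typical w.h.p.

Now fix a codeword $x$, and let the indicator vector $\chi$ of $A$ have independent Bernoulli$(\gamma_0)$ entries. Put $\tilde W_{ki}=-x_kW_{ki}x_i$. Then $h_k(x_A)=(\tilde W\chi)_k$ for $k\in A$, and $\tilde W\mathbf 1=h(x)<1$ entrywise. Thus $A$-typicality implies
$$f(\chi)\triangleq\big\|\big(\gamma_0-t+\tilde W(\chi-\gamma_0\mathbf 1)\big)_+\big\|\ge\sqrt{\mu_0K/2}.$$
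The function $f$ is convex and $\eta(1)$-Lipschitz. By the central limit theorem, Lemma 1(d) and (8), we have $\mathbb Ef^2\le(\mu_0/4+o(1))K$. By (F1), $x$ is $A$-typical with probability at most $2e^{-3c_\beta K}$. Conditioning on $|A|=\gamma_0K$ multiplies this by $O(\sqrt K)$.

Average over $x\in\mathcal C$, and use the invariance of the law of $S$ under permutations of the users. Markov's inequality shows that w.h.p. at most a fraction $e^{-2c_\beta K}$ of the codewords are $A_0$-typical.

On the other hand, let $\gamma_0\le\gamma<\gamma(\beta)$. W.h.p., at least half of the $2^{\gamma K}$ messages are $A_0$-typical and extend to codewords. Hence $|\mathcal C|\ge2^{\gamma K-1}e^{2c_\beta K}$. The constant $c_\beta$ does not depend on $\gamma$, so taking $\gamma$ close to $\gamma(\beta)$ proves the following.

**Theorem 1.** *For every $\beta>0$ we have $\gamma(\beta)>0$. Indeed, w.h.p. every message on a sufficiently small fixed fraction of the users extends to a codeword. Moreover, there is $c_\beta>0$ such that w.h.p.*
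$$K^{-1}\log_2|\mathcal C|\ge\gamma(\beta)+c_\beta .$$

### D. Light Load: Random Messages

In this subsection and the next, $K\to\infty$ first, and $o(\cdot)$ refers to the subsequent limit $\beta\to0$. The parameter $\epsilon>0$ is small and fixed. Let $p\triangleq Q(\beta^{-1/2})$. For $\delta\in[0,1)$, put $t=\ln(1/\delta)\in(0,\infty]$ and
$$\psi(\delta)\triangleq\frac12\int_0^t\xi^2e^{-\xi}\,d\xi=1-\delta\Big(1+t+\frac{t^2}2\Big),\qquad\psi(0)=1 .$$

We allow $\delta pK$ overwritten bits and take $\theta=\lambda\sqrt{\pi\beta p}$, with $\lambda>0$ fixed. Then
$$r_H^2=2\lambda^2\beta^2pK.\tag{9}$$
With $v=p^{3/4}$, the quantities $\omega$ and $\tau$ in (5) for $A=H$ are exponentially small in $1/\beta$. So are $\eta(\theta)$ and $\eta(2p)$.

Define the scaled excess stress $\xi_k=(h_k(\sigma)-1)/\beta$. For every $H$, Lemma 1(a) and (d) give $\sum_{i\in T}W_{ki}^2=\beta+o(\beta^2)$. If $\beta'=\beta+o(\beta^2)$, the density of $(\sqrt{\beta'}G-1)/\beta$ at a fixed point $\xi$ is $(1+o(1))pe^{-\xi}$, and it is at most $Cpe^{-\xi/2}$ on $[-1,\infty)$. Lemma 2 therefore gives, w.h.p.,
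$$\sum_{k\in T}g(\xi_k)=\Big(\int g(\xi)e^{-\xi}\,d\xi+o(1)\Big)pK,\qquad\sum_{k\in H}g(\xi_k)=o(p)K,\tag{10}$$
for each fixed piecewise polynomial $g$ supported in $[-1,\infty)$. Also, if $|F|\le2pK$, Lemma 1(b) gives a decomposition
$$2W\sigma_F=b'+b'',\qquad\|b'\|=o(\beta)\sqrt{pK},\quad\|b''\|_\infty=o(\beta).\tag{11}$$

*Encoder.* Let $\lambda^2>\psi(\delta)$, and fix $H$ in advance. Overwrite the bits in
$$F=\{k\in T:\xi_k>t+\epsilon\}.$$
By (10), $|F|\le\delta pK$. If $\delta=0$, then $F$ is empty.

Let $b$ vanish on $F$. Elsewhere, let $b_k$ have magnitude $\beta(\xi_k+\epsilon)_+$ and sign opposite to $(W\sigma)_k$. By (10),
$$\|b\|^2=\big(2\psi(\delta)+O(\epsilon)+o(1)\big)\beta^2pK .$$
For small $\epsilon$, (9) and (11) give $\|b+b'\|\le(1-\omega)r_H$. By (4) and Lemma 1(c), there is $x'\in\{\pm1\}^H$ with $\|Wx'-b-b'\|_\infty=o(\beta)$.

The word $x=\sigma-2\sigma_F+x'$ satisfies $Wx=W\sigma+b$, up to $o(\beta)$ in every coordinate. Its stress is negative on $F$ and at most $1-\epsilon\beta+o(\beta)$ elsewhere, including on $H$. Hence $x$ is a codeword.

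*Encoder without redundancy.* Let $H=\emptyset$, for which (10) and (11) remain valid. Put $F=\{k:\xi_k>0\}$, so that $|F|=(1+o(1))pK$. Apply Lemma 3 to $x^0=\sigma-2\sigma_F$, with $\ell=1$, $\kappa=\epsilon\beta$ and $v=2p$. By (11),
$$e_k\le3\epsilon\beta\,\mathbf 1\{-3\epsilon<\xi_k\le0\}+|b'_k| .$$
So (10) gives $n=O(\epsilon)pK$. A codeword is reached after overwriting at most $(1+O(\epsilon))pK$ bits.

*Converse.* Let $0<\lambda^2<\psi(\delta)$, and let $H$ depend on $S$ in any way. Put $V=\{k\in T:\xi_k>0\}$ if this set has at most $2pK$ elements, as it does w.h.p., and put $V=\emptyset$ otherwise. The law of $V$ depends only on $H$ and $S_T$, and $\mathbb P(k\in V)\le2p$. By Lemma 5 and Markov's inequality,
$$M(H,V)\le(1+\epsilon)r_H\tag{12}$$
with probability at least $\epsilon/3$ over the message.

Suppose that (10) and (12) hold, and that $\sigma-2\sigma_F+x'$ is a codeword, where $F\subset T$, $|F|\le\delta pK$ and $x'\in\{\pm1\}^H$. For $k\in V\setminus F$, the constraint $h_k<1$ requires
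$$\beta\xi_k\le|(Wx')_k|+2|(W\sigma_F)_k| .$$
By Lemma 1(a), (9) and (12), this gives
$$\|\xi_{V\setminus F}\|^2\le\big(2(1+\epsilon)^2\lambda^2+o(1)\big)pK .$$
For $\delta>0$, (10) gives the opposite estimate
$$\|\xi_{V\setminus F}\|^2\ge\sum_{k\in V}\min(\xi_k^2,t^2)-t^2|F|\ge\big(2\psi(\delta)-o(1)\big)pK .$$
For $\delta=0$, the same lower bound follows from (10) directly. The two estimates are incompatible for small $\epsilon$, so the failure probability stays bounded away from zero. Enlarging $H$ can only help, and hence all smaller redundancies fail as well. We have proved the following.

**Theorem 2.** *Let $p=Q(\beta^{-1/2})$. For every fixed $\delta\in[0,1)$, as $\beta\to0$,*
$$\theta^*(\beta,\delta p)\sim\sqrt{\pi\beta p\,\psi(\delta)}.\tag{13}$$
*This is attained with $H$ fixed in advance. In particular,*
$$1-\gamma(\beta)\sim\sqrt{\pi\beta\,Q(\beta^{-1/2})}.\tag{14}$$
*For fixed $\delta>1$ and all sufficiently small $\beta$, no redundant users are needed.*

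### E. Light Load: Worst-Case Messages

Fix $\theta\in[0,1/2)$ and put $r=\sqrt{2\beta K/\pi}$, so that $r_T=(1-\theta)r$ and $r_H=\theta r$. Take $v=\sqrt\beta$. Then $\eta(1)=o(1)$. The quantities $\omega$ and $\tau$ are also $o(1)$, for $T$, for $H$ and for the set of all users. If $\theta=0$, all statements about $H$ below hold trivially with $r_H=0$.

*Encoder.* Fix $H$ in advance, and let $\sigma$ be any message. By (4), $W\sigma$ is within $o(1)$, in every coordinate, of a vector $b$ with $\|b\|\le a_T=(1+o(1))r_T$. By (4) and Lemma 1(c), binary symbols on $H$ can synthesize, to the same accuracy, any vector of norm at most $a_H=(1-o(1))r_H$.

Put $\ell=1-\epsilon$ and $w=(|b|-\ell)_+$. Select users with $w_k>0$ in increasing order of $w_k$, for as long as the sum of their $w_k^2$ stays at most $a_H^2$. Let $F$ be the set of unselected users with $w_k>0$.

If $F\ne\emptyset$, let $k_0$ be its first element and put $t=w_{k_0}$. On the selected users and $k_0$, the $w_k^2$ sum to more than $a_H^2$, and $|b_k|\ge w_k(\ell+t)/t$. On the rest of $F$ we have $|b_k|\ge\ell+t$. Together with Hölder's inequality, this gives
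$$a_T^2\ge(\ell+t)^2\Big(|F|-1+\frac{a_H^2}{t^2}\Big)\ge\Big(\big(\ell^2(|F|-1)\big)^{1/3}+a_H^{2/3}\Big)^3 .$$
Consequently,
$$|F|\le1+\ell^{-2}\big(a_T^{2/3}-a_H^{2/3}\big)^3.\tag{15}$$

Let $H$ synthesize the vector equal to $-w_k\operatorname{sign}b_k$ on the selected users and zero elsewhere. The resulting word $x$ has $|(Wx)_k|\le\ell+o(1)$ outside $F$. Reset all symbols in $F$ simultaneously to $\operatorname{sign}(Wx)_k$, and call the change $d$. The new stresses are at most $\ell+o(1)+|(Wd)_k|$, and $\|Wd\|\le2\eta(1)\sqrt{|F|}$.

Lemma 3, at level one with $\kappa=\epsilon/4$ and $v=1$, now reaches a codeword that differs in only $o(1)|F|$ further places. Since $\epsilon$ is arbitrary, (15) gives
$$\max_\sigma d_H(\sigma)\le(1+o(1))\,r^2\big((1-\theta)^{2/3}-\theta^{2/3}\big)^3 .$$

*Converse.* Let $H$ be arbitrary and fix $t>0$. Apply Lemma 5 to a uniformly chosen subset of $T$ of size
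$$|V|=(1-\epsilon)^2r_T^2/(1+t)^2 .$$
Some such $V$ has $M(H,V)\le(1+o(1))r_H$. For a unit vector $u$ supported in $V$, Lemma 4 for the set of all users gives
$$\|(Wu)_{T\setminus V}\|_1\ge\|Wu\|_1-M(H,V)-\eta(1)\sqrt{|V|}\ge(1-o(1))r_T .$$
Thus the projection of $Z_{T\setminus V}$ onto the coordinates in $V$ contains the ball of this radius. In particular, it contains $-(1+t)\mathbf 1_V$. By Lemma 1(c), some $\sigma'\in\{\pm1\}^{T\setminus V}$ has $(W\sigma')_k=-(1+t)+o(1)$, uniformly on $V$.

Take the message $\sigma=\sigma'+\mathbf 1_V$. Suppose that a codeword differs from it on a set $F\subset T$ with $|F|\le|V|$. Write this codeword as $\sigma'+x'+d$, where $x'\in\{\pm1\}^H$ and $\|d\|\le3\sqrt{|V|}$. Each $k\in V\setminus F$ needs $(Wx')_k+(Wd)_k\ge t-o(1)$. Hence
$$(t-o(1))\sqrt{|V\setminus F|}\le M(H,V)+3\eta(1)\sqrt{|V|}\le(\theta+o(1))r .$$
It follows that
$$d_H(\sigma)\ge r^2\Big(\frac{(1-\epsilon)^2(1-\theta)^2}{(1+t)^2}-\frac{\theta^2}{t^2}-o(1)\Big).$$
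Choose $t=\theta^{2/3}/\big((1-\theta)^{2/3}-\theta^{2/3}\big)$, or let $t\to0$ if $\theta=0$. As $\epsilon\to0$, this matches the encoder.

**Theorem 3.** *For every fixed $\theta\in[0,1/2)$, as $\beta\to0$,*
$$D^*(\beta,\theta)\sim\frac{2\beta}{\pi}\Big((1-\theta)^{2/3}-\theta^{2/3}\Big)^3.\tag{16}$$
*This is attained with $H$ fixed in advance. In particular, the covering radius of $\mathcal C$ is $(2/\pi+o(1))\beta K$ w.h.p.*

## IV. Results

Theorem 1 gives $0<\gamma(\beta)<C_\infty(\beta)$ at every load. It bounds the typical number of codewords from below, and hence also the average number. The conclusion therefore does not depend on the self-averaging assumed in [1].

At light load, the saddle-point equation of [1] has solution $a^*=1+O(p)$, and its capacity formula expands to $1-C_\infty\sim p/\ln2$. Combined with that formula, (14) becomes a square-root law,
$$1-\gamma(\beta)\sim\sqrt{\pi\ln2\;\beta\,\big(1-C_\infty(\beta)\big)} .$$
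The square root has a geometric cause. The excess stress of a random message has Euclidean norm $\beta\sqrt{2pK}$, while $\theta K$ redundant users can produce a correction of norm only $\theta\sqrt{2\beta K/\pi}$.

The table compares the leading terms, as fractions of $K$. Its last column only evaluates these terms, since the theorems give no numerical error bound at a particular load.

| Quantity | Leading term | At $\beta=0.1$ |
|---|---|---|
| Capacity loss, by the formula of [1] | $p/\ln2$ | 0.0011 |
| Redundancy for exact delivery of a random message | $\sqrt{\pi\beta p}$ | 0.016 |
| Bits overwritten without redundancy, random message | $p$ | 0.0008 |
| Bits overwritten without redundancy, worst message | $2\beta/\pi$ | 0.064 |

By (13), most of the redundancy goes to the last errors. Halving the bit error rate takes only a fraction $\sqrt{\psi(1/2)}\approx0.18$ of the redundancy needed to remove all errors.

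The encoders behind (13) and (16) use thresholding, one linear program to realize (4), the rounding of [8] and $O(K)$ bit flips. They run in randomized polynomial time. At light load this answers the encoding question of [1], with asymptotically optimal redundancy.

## V. Concluding Remarks

For data users fixed in advance, the number of codewords overstates, at every load, how many users can be sent their own bits in one channel use. At light load we found the redundancy required and its trade-off against overwritten bits. In that regime, choosing the redundant users with knowledge of the spreading gains nothing to leading order.

Away from light load we proved only that $\gamma(\beta)$ is positive and below capacity. Its value remains open. Cover's count of linear dichotomies [15] gives $\gamma(\beta)\le2/\beta$, and we do not know whether this is the correct order at heavy load. Lemma 6 is not constructive, so an efficient systematic encoder at arbitrary load is also open.
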